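\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\vk}{\bm{k}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\gam}{\bm{\gamma}}
\newcommand{\yt}{y_{\mathrm{test}}}
\newcommand{\Err}{\mathcal{E}_{\mathrm{ICL}}}
\newcommand{\Str}{\Sigma_{\mathrm{tr}}}
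\newcommand{\Ste}{\Sigma_{\mathrm{te}}}
\newcommand{\Ltr}{\mathcal{L}_{\mathrm{tr}}}
\newcommand{\Lte}{\mathcal{L}_{\mathrm{te}}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{In-Context Regression with Sequential Correlations:\\
A Short Proof of the Asymptotic Error Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear attention trained on regression prompts is one of the few models of
in-context learning whose test error has a closed form. Letey, Lu, Pehlevan and
Zavatone-Veth recently extended this formula to sequentially correlated tokens,
using a long resolvent calculation that leaves several approximations unproved.
We give a short and complete proof, with almost sure convergence. One application
of the Gaussian Poincar\'e inequality shows that all training prompts have
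asymptotically the same leverage. One leave-one-out identity then reduces training
to a quadratic problem for a function of one variable. We correct misprints in the
formula, and we show that a spectral condition used in its original derivation
cannot be left out of its statement.
\end{abstract}

\section{Introduction}
In-context learning (ICL) lets a trained sequence model solve a new problem from
examples placed in its prompt \citep{brown}. For linear attention trained on
regression prompts, the test error can be predicted exactly in high dimensions.
\citet{lu} found this prediction for independent tokens.
\citet[Proposition~1]{source} extended it to tokens that are correlated with one
another and with the query, and deduced that correlations within the context act as
a reduction of its length.

Their derivation expands sixth-order Gaussian moments, sets up a self-consistent
equation for a resolvent of dimension about $d^2$, and differentiates its
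approximate solution. For error bounds it refers to \citet{lu}, who describe some of
their own steps as heuristic. We know of no complete proof, even for independent
tokens. One obstacle is that about $d^2$ training prompts share about $d$ tasks, so
the resolvent equation has a separate unknown for each task.

We give a proof in which only one unknown ever appears. It treats the tasks as
further Gaussian inputs, on the same footing as the tokens. The prompts then have
identically distributed leverages, and a crude gradient bound shows that these
concentrate. The formula is Proposition~\ref{prop:main}. Its whole proof is in
Appendices~\ref{app:popproof} and~\ref{app:proof}, and relies only on the textbook
facts listed in Appendix~\ref{app:setup}.

The printed statement needs two amendments. First, its equation for the effective
ridge and its expression for $q_{\mathrm{query}}$ contain misprints, which
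Appendix~\ref{app:formula} identifies. Second, it does not list the condition
$\tr(K^4)/\tr(K^2)^2\to0$ on the correlation kernel, although \citet{source}
introduce this condition in their Appendix~D and invoke it in their proof. We assume
it too. Appendix~\ref{app:breakdown} shows that the statement is false without it.

\subsection*{Related Works}
We first describe earlier work on the model, and then the sources of our tools.

\paragraph{ICL in regression.}
\citet{zhang} analysed linear attention trained on the population loss. The
finite-sample model and its scaling limit are due to \citet{lu}. Their calculation
has since been adapted to anisotropic tasks \citep{alignment}, correlated tokens
\citep{source} and nonlinear targets \citep{nonlinear}. We keep two devices from
these papers: appending the label to the feature vector, and perturbing the ridge
penalty by a test matrix.

\paragraph{Resolvents with dependent coordinates.}
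Leave-one-out identities and martingale bounds are classical in random matrix theory
\citep{baizhou,baisilverstein}. So are the Poincar\'e inequality \citep{pastur} and
other forms of concentration of measure \citep{louartcouillet}. Recent general
theorems cover heterogeneous samples \citep{louart} and data-dependent test vectors
\citep{young}. They take control of quadratic forms as an input, and we do not use
them. Our counterexample rests on a known effect: a random scale attached to each
sample changes the limiting spectrum \citep{elkaroui}.

\paragraph{Test error by convexity.}
Passing from limits of concave functions to limits of their derivatives is known in
statistical mechanics as Griffiths' lemma. \citet{hulu} and \citet{montanari} use
perturbed training objectives in this way to study test errors, and we do the same.

\section{Theory and Data Setup}
\textbf{Correlated prompts.}
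A prompt has context tokens, which form the rows of $X\in\R^{\ell\times d}$, and a
query $\x\in\R^d$. The $d$ columns of
$\bigl[\begin{smallmatrix}X\\ \x^\top\end{smallmatrix}\bigr]$ are independent with
law $\cN(0,\bar K/d)$, where
\[
\bar K=\begin{bmatrix}K&\vk\\ \vk^\top&1\end{bmatrix}\succeq0,\qquad \tr(K)=\ell .
\]
For a task $\w\in\R^d$, the labels are $\y=X\w+\bm\varepsilon$ and
$\yt=\x^\top\w+\varepsilon_{\mathrm{test}}$, with independent $\cN(0,\rho)$ noise
entries and $\rho\ge0$. The correlations are summarised by
\[
k_0=\vk^\top\vk,\qquad k_1=\vk^\top K\vk,\qquad k_2=\tr(K^2)/\ell .
\]

\noindent\textbf{Predictor and training.}
With parameters $\Gamma\in\R^{d\times(d+1)}$, reduced linear attention predicts
$\tr(\Gamma H^\top)$, where
\[
H=\x\begin{bmatrix}\vu^\top&c\end{bmatrix},\qquad
\vu=\frac d\ell X^\top\y,\qquad c=\frac{|\y|^2}{\ell}.
\]
Draw independent tasks $\w_1,\dots,\w_k\sim\cN(0,I_d)$. The batch has $n$ prompts
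with independent tokens and noise, of which $n_j$ use task $j$. For a fixed ridge
$\lambda>0$, let
\[
\Gamma^*=\arg\min_\Gamma\ \frac1n\sum_{\mu=1}^n
\bigl(\yt^\mu-\tr(\Gamma H_\mu^\top)\bigr)^2+\frac\lambda d\|\Gamma\|_F^2,
\qquad
\Err(\Gamma)=\E_{\mathrm{new}}\bigl(\yt-\tr(\Gamma H^\top)\bigr)^2 .
\]
The last expectation is over a new prompt with a new task $\w\sim\cN(0,I_d)$. As in
\citet{lu}, ridgeless curves are obtained by letting $\lambda\to0$ after
$d\to\infty$.

\medskip\noindent\textbf{High-dimensional scaling.}
We make the following assumptions as $d\to\infty$.
\begin{itemize}
\item[(A1)] The ratios $\ell/d$, $k/d$, $n/d^2$ tend to
$\alpha,\kappa,\tau\in(0,\infty)$. The summaries $k_0,k_1,k_2$ have finite limits,
denoted by the same letters.
\item[(A2)] $\tr(K^4)/\tr(K^2)^2\to0$.
\item[(A3)] The tasks are used evenly: $\max_j|kn_j/n-1|\to0$.
\end{itemize}
Since $\|K\|^4\le\tr(K^4)\le\|K\|^2\tr(K^2)$, condition (A2) is equivalent to
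$\|K\|^2=o(d)$. Condition (A3) covers an equal split. By the Chernoff bound it also
holds almost surely when each prompt picks its task independently and uniformly; in
that case we condition on the picks. Parameters that are of order one but do not
converge are treated at the end of Appendix~\ref{app:derivative}.

\section{Limiting error and effective sample size}\label{sec:result}
Write $\av{f}$ for the average of $f(r)$ under the Marchenko--Pastur law, the
limiting spectral law of $R=k^{-1}\sum_j\w_j\w_j^\top$. Let
$\M_\kappa(z)=\av{(r+z)^{-1}}$ and
\[
\beta=\frac{k_2+\rho}{\alpha},\qquad \phi_1=\frac{k_1+\rho k_0}{\alpha^2},\qquad
\phi_2=\frac{k_0}{\alpha},\qquad \nu=\phi_1-\phi_2^2 .
\]
We have $\nu\ge0$ because $K\succeq\vk\vk^\top$. For a square-integrable function
$\psi(r)$, put $\Delta=\psi+\phi_2\av\psi-1$ and
\begin{equation}\label{eq:losses}
\begin{aligned}
\Ltr(\psi)&=\rho+\nu\av\psi^2+\beta\av{\psi^2}+\av{r\Delta^2},\\
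\Lte(\psi)&=\rho+\nu\av\psi^2+\beta\av{\psi^2}+\av{\Delta^2}.
\end{aligned}
\end{equation}
These will be the limiting losses of $\Gamma=[\psi(R)\ \ \bm0]$ on new prompts, with
training tasks and with new tasks respectively. The effective ridge $\tl$ is the
positive root of
\begin{equation}\label{eq:ridge}
\tl\,\M_\kappa(\tl+\beta)-\frac{\lambda\tau}{\tl}=1-\tau .
\end{equation}
There is exactly one, since the left side increases from $-\infty$ to $1$. Set
$\sigma=\tl+\beta$, $\M=\M_\kappa(\sigma)$, $\M'=\M_\kappa'(\sigma)$, and
\[
J=\M+\tl\M',\qquad Q=\tau-(1-2\tl\M-\tl^2\M').
\]

\begin{tcolorbox}[title={Limiting ICL error},sharp corners]
Let $\psi_*$ minimise $\Ltr(\psi)+\tl\av{\psi^2}$. Under (A1)--(A3), almost surely,
\begin{equation}\label{eq:main}
\Err(\Gamma^*)\longrightarrow\Lte(\psi_*)+\frac{(1+\beta)J}{Q}\,\Ltr(\psi_*).
\end{equation}
\end{tcolorbox}

Solving for $\psi_*$ turns \eqref{eq:main} into the explicit formula of
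\citet{source}, which we state in Appendix~\ref{app:formula}. Their effective context
length can be read off directly. If $\vk=\bm0$, then $\nu=\phi_2=0$, so $\alpha$ and
$k_2$ enter only through $\beta$. Independent tokens give the same $\beta$ at context
length $\ell_{\mathrm{eff}}=\ell(1+\rho)/(k_2+\rho)$.

\section{Where the proof saves work}
We first split each context token into a multiple of the query and an independent
remainder. The prediction error becomes a sum of three uncorrelated terms, up to a
small error, so no sixth-order Wick expansion is needed (Lemma~\ref{lem:pop}).

The main saving is Lemma~\ref{lem:leverage}, which shows that the leverage of a
prompt is close to a constant $1-s$. It replaces two steps of the original
derivation: concentration of quadratic forms for a given task, and self-averaging of
the result over tasks. It is the only place where (A2) is needed.

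Lemma~\ref{lem:loo} then lets us replace the empirical second moment by $s$ times the
population one, when it acts on a suitable vector. We need just two explicit vectors,
one to find $s$ and one to find the optimal training objective. Thus we never invert
the population second moment. Finally, we add $t\Err$ to the objective and
differentiate the limit at $t=0$. The two terms of \eqref{eq:main} come from the
explicit dependence on $t$ and from the dependence through $s$.

\section{Conclusion}
The error formula for correlated prompts follows from one variance bound for
leverages, one leave-one-out identity and a scalar variational problem. Taking
$K=I_\ell$ and $\vk=\bm0$ also proves the ICL learning curve of \citet{lu}. When $K$
has an eigenvalue of order $\sqrt\ell$, the summaries $k_0,k_1,k_2$ can stay bounded
and yet fail to determine the error. We have not computed the limit in that regime.

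\appendix
\section{Detailed setup}\label{app:setup}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
$\tr[A]=\tr(A)/d$. A random quantity is $O(b_d)$ if its $L^q$ norm is at most
$C_qb_d$ for every finite $q$. It is $o(1)$ if all these norms tend to zero. Such
bounds multiply, by H\"older's inequality. An $O(1)$ quantity that tends to zero in
probability is $o(1)$.

For $\theta_0\in\R$, $A\in\R^{d\times d}$ and $\gam\in\R^d$, define vectors in
$\R^{1+d(d+1)}$ by
\[
\theta=(\theta_0;A;\gam):=\bigl(\theta_0,\ \vecop[A\ \ \gam]/\sqrt d\bigr),\qquad
\z:=\bigl(\yt,\ -\sqrt d\,\vecop H\bigr).
\]
Then $\z^\top\theta=\theta_0\yt-\x^\top(A\vu+c\gam)$. Let
\[
\Sigma(\w)=\E[\z\z^\top\mid\w],\qquad \Str=\frac1k\sum_j\Sigma(\w_j),\qquad
\Ste=\E_{\w\sim\cN(0,I_d)}\Sigma(\w).
\]
Thus $\Err([A\ \ \gam])=\theta^\top\Ste\theta$ when $\theta_0=1$. A \emph{trial
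vector} is a vector $(\theta_0;A;\bm0)$ in which $\theta_0$ is a constant,
$\|A\|=O(1)$, and $A$ is a function of $R$ and of auxiliary randomness independent of
the tasks and prompts.

\paragraph{Standard facts.}
\begin{itemize}
\item[(F1)] A smooth bounded function $f$ of a standard Gaussian vector satisfies
$\Var f\le\E|\nabla f|^2$ \citep{blm}.
\item[(F2)] A polynomial $f$ of degree $p$ in Gaussian variables satisfies
$\|f\|_{L^q}\le(q-1)^{p/2}\|f\|_{L^2}$ for $q\ge2$ \citep{janson}. By Minkowski's
inequality this extends to vector-valued $f$.
\item[(F3)] A standard Gaussian $p\times p'$ matrix has norm above
$\sqrt p+\sqrt{p'}+x$ with probability at most $e^{-x^2/2}$, for $x\geq0$
\citep{davidson}. In particular $\|R\|=O(1)$.
\item[(F4)] The spectral law of $R$ converges weakly, in probability, to a compactly
supported law with mean $1$ \citep{mp}. With (F3), this gives $\tr[f(R)]=\av f+o(1)$
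for every continuous $f$ on $[0,\infty)$ of at most linear growth.
\item[(F5)] Martingale differences satisfy
$\|\sum_jD_j\|_{L^q}^2\le C_q\sum_j\|D_j\|_{L^q}^2$ for $q\ge2$ \citep{burkholder}.
\end{itemize}

\section{Population loss}
Part (i) of the next lemma is a version of Lemma~1 of \citet{source} with a uniform
error bound. We prove it in Appendix~\ref{app:popproof}.

\begin{lemma}\label{lem:pop}
Assume (A1). Let $(\Sigma,C,\bm b)$ be either $(\Str,R,k^{-1}\sum_j\w_j)$ or
$(\Ste,I,\bm0)$. For $\theta=(\theta_0;A;\gam)$, put $a=\tr[A]$ and
$D=A+(\phi_2a-\theta_0)I$.
\begin{itemize}
\item[(i)] Up to an error whose supremum over $|\theta|\le1$ is $o(1)$,
\begin{equation}\label{eq:form}
\theta^\top\Sigma\theta=\rho\theta_0^2+\nu a^2+\beta\tr[AA^\top]+\tr[DCD^\top]
+\frac{(1+\rho)^2|\gam|^2+2(1+\rho)\gam^\top D\bm b}{d}.
\end{equation}
Moreover $\|\Sigma\|=O(1)$ and $|\z_\mu|=O(d)$.
\item[(ii)] If $\theta$ is a trial vector, then $\z_\mu^\top\theta=O(1)$ and
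\begin{equation}\label{eq:action}
\Sigma\theta=\bigl(\rho\theta_0-\tr[DC];\ \ DC+\beta A+(\nu a+\phi_2\tr[DC])I;\ \
\bm0\bigr)+o(1).
\end{equation}
\end{itemize}
\end{lemma}

\section{Breakdown of the formula for a spiked kernel}\label{app:breakdown}
This appendix justifies assumption (A2). The proof of Proposition~\ref{prop:main}
does not depend on it.

\begin{tcolorbox}[title={Bounded summaries do not determine the error},sharp corners]
There are two sequences of kernels satisfying (A1), with identical limiting
parameters, whose errors $\Err(\Gamma^*)$ do not converge in probability to a common
constant.
\end{tcolorbox}

\begin{proof}
Take $\ell=k=d$, $\rho=1$ and $\vk=\bm0$, and let each prompt pick its task
independently and uniformly. Let $\lambda=1/\tau$ be an integer and $n=\tau d^2$, with
$d$ a multiple of $\lambda$. Fix $b>0$. We compare the spiked kernel
\[
K=(1-b/\sqrt d)\,I+(b/\sqrt d)\,\bm1\bm1^\top,
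\]
for which $k_2\to1+b^2$, with any kernel of bounded norm having the same limit, such
as a suitable exponential kernel. We expand the mean error for small $\tau$. Constants
may depend on $b$, but not on $\tau$ or $d$.

Let $\vf_\mu=\sqrt d\,\vecop H_\mu$, let $\Phi$ have rows $\vf_\mu^\top/d$, and let
$Y=(\yt^\mu)_\mu$. We compare the ridge solution with its diagonal approximation:
\[
\hat\vartheta=\frac{\vecop\Gamma^*}{\sqrt d}=\frac1d\Phi^\top(I+\Phi\Phi^\top)^{-1}Y,
\qquad
\vartheta=\frac1{d^2}\sum_\mu p_\mu\vf_\mu,\quad
p_\mu=\frac{Y_\mu}{1+\Lambda_\mu},\quad \Lambda_\mu=\frac{|\vf_\mu|^2}{d^2}.
\]
Given the tasks, the terms $p_\mu\vf_\mu$ are i.i.d., and their mean is $O(1)$ by
Cauchy--Schwarz and $\|\Str\|=O(1)$. So $|\vartheta|^2$ has conditional mean
$O(\tau)$. The same holds for the sum $\vartheta_{-\mu}$ that omits term $\mu$. Hence
$e_\mu=\vf_\mu^\top\vartheta_{-\mu}$ satisfies $\E e_\mu^2=O(\tau)$. Since
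$(I+\Phi\Phi^\top)p=Y+e$, we have
\[
\vartheta-\hat\vartheta=\Phi^\top(I+\Phi\Phi^\top)^{-1}e/d,\qquad
\E|e/d|^2=O(\tau^2).
\]
The test error at $\vartheta$ is $2-2\vg^\top\vartheta+\vartheta^\top\Sigma_f\vartheta$,
where $\Sigma_f=\E\vf\vf^\top$ and $\vg=\E[\yt\vf]=\vecop[I\ \ \bm0]/\sqrt d$. As
$\E|\Phi\vg|^2=O(\tau)$, replacing $\hat\vartheta$ by $\vartheta$ changes the means of
the linear and quadratic terms by $O(\tau^{3/2})$. Therefore
\[
\E\Err(\Gamma^*)=2+\tau\,\E\bigl[p_1^2\,\vf_1^\top\Sigma_f\vf_1/d^2
-2p_1\vg^\top\vf_1\bigr]+O(\tau^{3/2}).
\]
Here $\vg^\top\vf_1=\x^\top\vu$ and $\Lambda_1=|\vu|^2/d+o(1)$. Equation
\eqref{eq:form} gives $\vf_1^\top\Sigma_f\vf_1/d^2=(3+b^2)\Lambda_1+o(1)$, and
\eqref{eq:moments} below gives $\w^\top\vu/d=1+o(1)$. We average over
$(\x,\varepsilon_{\mathrm{test}})$, which is independent of $(\w,\vu)$. The
coefficient of $\tau$ then tends to
\begin{equation}\label{eq:coefficient}
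\E\left[\frac{2(3+b^2)\Lambda}{(1+\Lambda)^2}-\frac2{1+\Lambda}\right],
\end{equation}
where $\Lambda$ is the limit in law of $|\vu|^2/d$.

Given $\w$ and $\y$, the part of $\vu$ orthogonal to $\w$ is isotropic Gaussian with
variance $\y^\top K\y/d$. Thus $|\vu|^2/d=1+\y^\top K\y/d+o(1)$, where
$\y\sim\cN(0,|\w|^2K/d+I)$ given $\w$. Diagonalising $K$ gives $\Lambda=3+b^2$ for the
bounded kernel, and $\Lambda=3+b^2\xi^2$ with $\xi\sim\cN(0,1)$ for the spiked one. In
the first case \eqref{eq:coefficient} is at most $2$. In the second, the event
$|\xi|\le1/b$ shows that it tends to infinity with $b$. So for large $b$, and then
small $\tau$, the two mean errors stay apart as $d\to\infty$. Both errors are $O(1)$,
because $\lambda|\hat\vartheta|^2\le|Y|^2/n$. They are thus uniformly integrable, and
the claim follows.
\end{proof}

\section{Asymptotic formula for the ICL error}\label{app:formula}
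We keep the notation of Section~\ref{sec:result}. Following \citet{source}, let
$\ts=\sigma-\phi_2$ and
\begin{gather*}
\vm_1=\begin{bmatrix}\M\\ \phi_2(1-\sigma\M)\end{bmatrix},\quad
\vm_2=\begin{bmatrix}1-\ts\M\\ \phi_2(1-\ts+\sigma\ts\M)\end{bmatrix},\quad
\vm_3=\begin{bmatrix}\M+\ts\M'\\ \phi_2(1-\sigma\M-\ts\M-\sigma\ts\M')\end{bmatrix},\\
M=\begin{bmatrix}-\M'&\phi_2(\M+\sigma\M')\\
\phi_2(\M+\sigma\M')&\phi_2^2(1-2\sigma\M-\sigma^2\M')\end{bmatrix},\\
S=\begin{bmatrix}\M&1+\phi_2(1-\sigma\M)\\
1+\phi_2(1-\sigma\M)&-\phi_1+\phi_2^2(1-\sigma+\sigma^2\M)\end{bmatrix}^{-1}.
\end{gather*}
We also abbreviate
\begin{align*}
N_0&=1-2\sigma\M-\sigma^2\M',\\
N_1&=2\phi_2\M+\phi_2(2\sigma-\phi_2)\M'+\vm_2^\top SMS\vm_2-2\vm_2^\top S\vm_3,\\
q_0&=\bigl(\rho+\sigma-\sigma^2\M-\tl N_0\bigr)/Q,\\
q_{\mathrm{query}}&=\bigl(\vm_2^\top S\vm_2-2\phi_2(1-\sigma\M)-\phi_2^2\M
-\tl N_1\bigr)/Q .
\end{align*}

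\begin{proposition}\label{prop:main}
Under (A1)--(A3), the limit \eqref{eq:main} holds almost surely. Its value is
$e_0+e_{\mathrm{query}}$, where
\begin{align*}
e_0&=1+\rho-2(1-\sigma\M)+(1+\beta)(N_0+q_0J),\\
e_{\mathrm{query}}&=-2\phi_2(1+\M-\ts\M)+2(1+\phi_2)\vm_1^\top S\vm_2\\
&\quad+(\phi_1+2\phi_2)\bigl(1-\ts\M-\vm_1^\top S\vm_2\bigr)^2
+(1+\beta)(N_1+q_{\mathrm{query}}J).
\end{align*}
If $e^{\mathrm{uncorr}}_{\mathrm{ICL}}(\alpha,\kappa,\tau,\rho)$ denotes the limit for
$K=I_\ell$ and $\vk=\bm0$, then
$e_0=e^{\mathrm{uncorr}}_{\mathrm{ICL}}\bigl(\frac{1+\rho}{k_2+\rho}\alpha,\kappa,\tau,\rho\bigr)$.
\end{proposition}

\noindent\textbf{Comparison with the printed formula.}
Substituting $N_1$ gives the expression for $e_{\mathrm{query}}$ in Proposition~1 of
\citet{source}, term for term. Two of its inputs need correcting.
\begin{itemize}
\item The effective-ridge equation is printed with $+\lambda\tau/\tl$, and then has no
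positive root for $\tau\ge1$. The display from which they derive it gives the sign in
\eqref{eq:ridge}.
\item In the printed numerator of $q_{\mathrm{query}}$, the first two terms should be
negated, and $1-2\sigma\M$ should read $1-\sigma\M$.
\end{itemize}
The second discrepancy arises only when they regroup terms. With \eqref{eq:ridge},
the unsplit expression for $e_{\mathrm{ICL}}$ in their Appendix~G equals
\eqref{eq:main}.

\section{Proof of Lemma~\ref{lem:pop}}\label{app:popproof}
Here $\alpha$, the $k_i$ and the constants built from them take their finite-$d$
values. This changes \eqref{eq:form} by $o(1)$.

\paragraph{One task.}
Fix $\w$ and $\theta$ with $|\theta|\le1$. Put $\omega=|\w|^2/d$ and
$\delta=d^{-1/2}+|\omega-1|$. In this step all bounds are conditional on $\w$, with
constants that are uniform in $\theta$ and polynomial in $\omega$.

Write $X=\vk\x^\top+X'$. Then $X'$ is independent of $\x$ and has kernel
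$K'=K-\vk\vk^\top$. With $\eta=\x^\top\w$, $\y'=X'\w+\bm\varepsilon$,
$\vu'=X'^\top\y'/\alpha$ and $\zeta=\vk^\top\y'/\alpha$, we have exactly
\[
\vu=\vu'+(\phi_2\eta+\zeta)\,\x+\eta X'^\top\vk/\alpha .
\]
The variables $\eta$, $\zeta$ and $\x^\top\gam$ are centred Gaussians of bounded
variance. The variables
\[
\x^\top A\x-a,\qquad \x^\top AX'^\top\vk,\qquad c-\omega-\rho
\]
are centred, with variances at most $2/d$, $k_1/d$ and
$2\tr((\omega K+\rho I)^2)/\ell^2$. By (F2) they are $O(d^{-1/2})$. Hence
\begin{equation}\label{eq:split}
\z^\top\theta=\theta_0\varepsilon_{\mathrm{test}}-a\zeta
-\x^\top\bigl(D\w+A(\vu'-\w)+(1+\rho)\gam\bigr)+O(\delta).
\end{equation}
The three main terms are uncorrelated, because $\varepsilon_{\mathrm{test}}$ and $\x$
are centred and independent of each other and of $(\zeta,\vu')$. We have
$\E\zeta^2=(\omega(k_1-k_0^2)+\rho k_0)/\alpha^2=\nu+O(\delta)$. Diagonalising $K'$
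makes $\vu'$ a sum of independent terms. Since
$\Cov(\vg\vg^\top\w)=|\w|^2I+\w\w^\top$ for standard Gaussian $\vg$, this gives
\begin{equation}\label{eq:moments}
\E\vu'=\frac{\tr(K')}{\ell}\w,\qquad
\Cov\vu'=\frac{\tr(K'^2)}{\ell^2}\bigl(|\w|^2I+\w\w^\top\bigr)
+\frac{\rho d\tr(K')}{\ell^2}I .
\end{equation}
Here $\tr(K')=\ell-k_0$ and $\tr(K'^2)=\ell k_2-2k_1+k_0^2$. So the main part of
\eqref{eq:split} has second moment
\begin{equation}\label{eq:onetask}
\rho\theta_0^2+\nu a^2+\beta\tr[AA^\top]
+\frac1d\Bigl|D\w+(1+\rho)\gam-\frac{k_0}\ell A\w\Bigr|^2
+\frac{\tr(K'^2)}{\ell^2}\,\frac{|A\w|^2}{d}+O(\delta).
\end{equation}

\paragraph{Averaging over tasks.}
Both task laws have mean $\bm b$ and second moment $C$, with $|\bm b|=O(1)$ and
$\|C\|=O(1)$. The task average of $\delta^2$ times any polynomial in $\omega$ is
$o(1)$, so by Cauchy--Schwarz we may drop the remainders in \eqref{eq:split} and
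\eqref{eq:onetask}. The task average of $|A\w|^2/d$ is at most $\|C\|$. We may
therefore also drop both occurrences of $A\w$, whose coefficients are $O(1/d)$. What
remains averages to \eqref{eq:form}, and no error bound depended on $\theta$.

Thus $\Sigma$ is within $o(1)$, in operator norm, of the symmetric matrix of the form
\eqref{eq:form}. In particular $\|\Sigma\|=O(1)$. Then
$\E|\z_\mu|^2=\tr(\Ste)=O(d^2)$, and (F2) completes (i).

For (ii), take half the gradient of \eqref{eq:form} at $\gam=\bm0$. This is
\eqref{eq:action}, except for a third component $(1+\rho)D\bm b$, which contributes
$(1+\rho)|D\bm b|/\sqrt d=o(1)$ to the norm. Finally, condition on the tasks and the
auxiliary randomness. By \eqref{eq:split} and \eqref{eq:onetask}, the second moment of
$\z_\mu^\top\theta$ is at most $\theta_0^2+\|A\|^2$ times a polynomial in $\omega$.
Applying (F2) conditionally gives $\z_\mu^\top\theta=O(1)$. \qed

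\section{Proof of Proposition~\ref{prop:main}}\label{app:proof}
For a real parameter $t$, define
\[
\hat\Sigma=\frac1n\sum_\mu\z_\mu\z_\mu^\top,\qquad P=\lambda I+t\Ste,\qquad
G=(\hat\Sigma+P)^{-1},\qquad \lambda_t=\lambda+t(1+\beta).
\]
The matrix $P$ is deterministic. By Lemma~\ref{lem:pop} we can fix $|t|$ so small that
$\frac\lambda2I\preceq P\preceq2\lambda I$ for all $d$, and $\lambda_t>0$. We study
\begin{equation}\label{eq:value}
V_d(t)=\min_{\theta_0=1}\theta^\top(\hat\Sigma+P)\theta=\frac1{G_{00}}\ge\frac\lambda2 .
\end{equation}
The quantity being minimised is the training objective plus $\lambda+t\Err(\Gamma)$.

\subsection{Concentration}
Call the batch \emph{balanced} if all $n_j$ are equal.

\begin{lemma}\label{lem:value}
Almost surely, $V_d-\E V_d\to0$; indeed this difference is $O(d^{-1/2})$. Moreover,
$\E V_d$ changes by $o(1)$ if we train on the balanced batch that keeps
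$m=\min_jn_j$ prompts of each task.
\end{lemma}

\begin{proof}
Delete a set $\cI$ of prompts from $\hat\Sigma$, keeping the factor $1/n$. Let $V^\cI$
and $\theta^\cI$ be the new minimum and minimiser in \eqref{eq:value}. Then
\[
0\le V_d-V^\cI\le\frac1n\sum_{\mu\in\cI}(\z_\mu^\top\theta^\cI)^2,\qquad
\frac\lambda2|\theta^\cI|^2\le V^\cI\le\hat\Sigma_{00}+P_{00}=O(1).
\]
First let $\cI$ be the prompts of task $j$. Each deleted $\z_\mu$ is independent of
$\theta^\cI$ and has second moment $\Ste$, so $\z_\mu^\top\theta^\cI=O(1)$ by (F2).
Hence $V_d-V^\cI=O(1/d)$. Reveal the tasks one at a time, each with its prompts. The
$j$th martingale difference of $V_d$ equals that of $V_d-V^\cI$, so (F5) gives
$V_d-\E V_d=O(d^{-1/2})$. Fourth moments and the Borel--Cantelli lemma give almost
sure convergence.

Next let $\cI$ be the surplus prompts. Given the tasks and the retained prompts,
$V_d-V^\cI$ has mean at most $\frac kn\max_j(n_j-m)\,\|\Str\|\,|\theta^\cI|^2$, which
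is $o(1)$ by (A3). Replacing $1/n$ by $1/(km)$ multiplies $V^\cI$ by a factor between
$1$ and $n/(km)\to1$.
\end{proof}

To find $\lim\E V_d$ we may therefore assume that the batch is balanced, and we do so
until Appendix~\ref{app:derivative}. Let prompt $1$ use task $1$. Its \emph{leverage}
is $h=\z_1^\top G\z_1/n\in[0,1]$.

\begin{lemma}\label{lem:leverage}
$\Var h=O(\|K\|^2/d)$.
\end{lemma}

\begin{proof}
Generate the tokens of prompt $\mu$ as $\bar K^{1/2}Z_\mu/\sqrt d$ and its noise as
$\sqrt\rho\,\vg_\mu$, with $Z_\mu$ and $\vg_\mu$ standard Gaussian. We apply (F1) in
all the variables $Z_\mu,\vg_\mu,\w_j$ at once. A dot denotes the derivative in a unit
direction, so that
\[
\sum_\mu\delta_\mu^2+\sum_j|\dot\w_j|^2=1,\qquad
\delta_\mu^2:=\|\dot Z_\mu\|_F^2+|\dot\vg_\mu|^2 .
\]
Let $F$ have rows $\z_\mu^\top/\sqrt n$. Then $h$ is a diagonal entry of
$\Pi=FGF^\top$, and $\dot\Pi$ is $(I-\Pi)\dot FGF^\top$ plus its transpose. Since
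$0\preceq\Pi\preceq I$ and $\|GF^\top\|^2\le\|G\|\le2/\lambda$, we get
$|\dot h|\le2\sqrt{2/\lambda}\,\|\dot F\|$.

Let $Y_j$ be the $m\times d$ matrix of the queries of task $j$; its entries are i.i.d.\
$\cN(0,1/d)$. Let $\Theta$ be the maximum of $1$ and all the numbers $\|Y_j\|$,
$\|Z_\mu\|/\sqrt d$, $|\vg_\mu|/\sqrt d$ and $|\w_j|/\sqrt d$. By (F3) and a union
bound, $\Theta=O(1)$. Below, $\lesssim$ hides a constant times a fixed power of
$\Theta$. Put $L=\|\bar K\|$, so $1\le L\le\|K\|+\sqrt{k_0}$.

Consider one prompt and drop its index. The last row of $\bar K^{1/2}$ is a unit
vector. With $\bar\vu=(\vu,c)$, the product rule gives in turn
\begin{align*}
|\x|&\lesssim1, & \|X\|&\lesssim\sqrt L, & |\y|&\lesssim\sqrt{Ld}, &
|\bar\vu|&\lesssim L\sqrt d,\\
|\dot\x|&\le\delta/\sqrt d, & \|\dot X\|&\le\delta\sqrt{L/d}, &
|\dot\y|&\lesssim\sqrt L\,(\delta+|\dot\w|), &
|\dot{\bar\vu}|&\lesssim L(\delta+|\dot\w|),
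\end{align*}
and $|\dot y_{\mathrm{test}}|\lesssim\delta+|\dot\w|$. For a unit vector
$\theta=(\theta_0,\vecop B)$ we have
$\z^\top\theta=\theta_0\yt-\sqrt d\,\x^\top B\bar\vu$, so
\[
|\dot\z^\top\theta|\lesssim L\sqrt d\,\delta+\bigl(1+L\sqrt d\,|B^\top\x|\bigr)|\dot\w| .
\]
Square this and sum over the prompts. Task $j$ has $m\lesssim d$ prompts, and over
them $\sum|B^\top\x_\mu|^2=\|Y_jB\|_F^2\le\Theta^2$. We obtain
$n|\dot F\theta|^2\lesssim L^2d$. Hence $|\nabla h|^2\lesssim L^2/d$, and (F1)
finishes the proof.
\end{proof}

\subsection{A leave-one-out identity}
Pass to any subsequence along which $1-\E h$ has a limit $s\in[0,1]$. By
Lemma~\ref{lem:leverage} and (A2), $1-h=s+o(1)$.

\begin{lemma}\label{lem:loo}
For trial vectors $v$ and $\theta$,
\[
\E\bigl[v^\top G(s\Str+P)\theta\bigr]=\E[v^\top\theta]+o(1).
\]
\end{lemma}

\begin{proof}
Permuting the tasks together with their prompts, or the prompts within a task,
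preserves the joint law and fixes $G$, $v$ and $\theta$. In the expectations below we
may thus exchange $\hat\Sigma$ with $\z_1\z_1^\top$, and $\Str$ with
$\Sigma_1:=\Sigma(\w_1)$. In particular $\xi=v^\top G\z_1$ is bounded in $L^2$, since
$\E\xi^2=\E[v^\top G\hat\Sigma Gv]\le\E[v^\top Gv]$.

Let $G_-=(\hat\Sigma-\z_1\z_1^\top/n+P)^{-1}$ and $\chi=\z_1^\top G_-\z_1/n=O(1)$. The
identity $G_--G=G\z_1\z_1^\top G_-/n$ gives $v^\top G_-\z_1=(1+\chi)\xi$ and
$(1+\chi)(1-h)=1$. Hence $s(1+\chi)=1+o(1)$. As $\z_1^\top\theta=O(1)$,
\[
\E[v^\top G\hat\Sigma\theta]=\E[\xi\,\z_1^\top\theta]
=s\,\E[v^\top G_-\z_1\z_1^\top\theta]+o(1)
=s\,\E[v^\top G_-\Sigma_1\theta]+o(1).
\]
The last step integrates out the tokens and noise of prompt $1$. Since
$\Sigma_1\preceq k\Str$, we have
$|\Sigma_1\theta|^2\le\|\Sigma_1\|\,\theta^\top\Sigma_1\theta=O(d)$. Therefore
\[
v^\top(G_--G)\Sigma_1\theta=\xi\,\z_1^\top G_-\Sigma_1\theta/n=\xi\cdot O(d^{-1/2}).
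\]
It follows that $\E[v^\top G\hat\Sigma\theta]=s\,\E[v^\top G\Str\theta]+o(1)$. Add
$\E[v^\top GP\theta]$ to both sides.
\end{proof}

\subsection{Two trial vectors}
\paragraph{The leverage.}
We read off a trace with a random vector, as in \citet{hutchinson}. Let $U$ be an
auxiliary $d\times d$ matrix with i.i.d.\ $\cN(0,1/d)$ entries, and set
\[
v=(0;U;\bm0),\qquad \theta=(0;UT;\bm0),\qquad
T=\bigl(s(R+\beta I)+\lambda_tI\bigr)^{-1}.
\]
Given $R$, the traces $\tr[U]$, $\tr[UT]$ and $\tr[UTR]$ are centred Gaussians of size
$O(1/d)$. So \eqref{eq:action} gives $(s\Str+P)\theta=v+o(1)$ and
$Pv=\lambda_tv+o(1)$. Lemma~\ref{lem:loo} now yields $\E[v^\top Gv]=\E\tr[T]+o(1)$.

The matrix $d^2\,\E vv^\top$ is a projection of corank $d+1$, and
$G\hat\Sigma=I-GP$ has bounded norm. Hence
\[
\frac n{d^2}\E h=\frac1{d^2}\E\tr(G\hat\Sigma)=\E[v^\top(I-GP)v]+o(1)
=1-\lambda_t\E\tr[T]+o(1).
\]
By (F4),
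\begin{equation}\label{eq:s}
\tau(1-s)=\av{\frac{s(r+\beta)}{s(r+\beta)+\lambda_t}}.
\end{equation}
On $[0,1]$ the left side decreases to zero and the right side increases from zero. So
there is a unique root $s=s(t)\in(0,1)$, which is smooth in $t$ by the implicit
function theorem. Every subsequence gives this same $s$, so Lemma~\ref{lem:loo} holds
along the full sequence.

\paragraph{The optimal value.}
Define
\begin{equation}\label{eq:V}
V(t)=\min_\psi\ \Bigl\{s(t)\Ltr(\psi)+t\Lte(\psi)+\lambda\bigl(1+\av{\psi^2}\bigr)\Bigr\}.
\end{equation}
For small $|t|$ the objective is a continuous, strongly convex quadratic function of
$\psi\in L^2$. Its minimiser therefore depends smoothly on $t$, and satisfies
\begin{equation}\label{eq:EL}
(sr+t)\Delta+\bigl((s+t)\beta+\lambda\bigr)\psi+(s+t)\nu\av\psi
+\phi_2\av{(sr+t)\Delta}=0 .
\end{equation}
Thus $\psi(r)$ is an affine function divided by $s(r+\beta)+\lambda_t$. This
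expression is bounded and continuous on $[0,\infty)$, and satisfies \eqref{eq:EL} for
every $r\ge0$. Multiplying \eqref{eq:EL} by $\psi$ and averaging gives
$V(t)=(s+t)\rho+\lambda-\av{(sr+t)\Delta}$.

Take $v=(1;0;\bm0)$ and $\theta=(1;\psi(R);\bm0)$. By \eqref{eq:action} and (F4), up to
$o(1)$ the first component of $(s\Str+P)\theta$ is $V(t)$, and the second is the left
side of \eqref{eq:EL} evaluated at $R$. So $(s\Str+P)\theta=V(t)v+o(1)$, and
Lemma~\ref{lem:loo} gives $V(t)\,\E G_{00}\to1$. By \eqref{eq:value} and
Lemma~\ref{lem:value}, $\E G_{00}=1/\E V_d+o(1)$. Hence $\E V_d(t)\to V(t)$.

\subsection{From the optimal value to the test error}\label{app:derivative}
By Lemma~\ref{lem:value}, $V_d(t)\to V(t)$ almost surely for each small $|t|$, whether
or not the batch is balanced. Using $\Gamma^*$ as a candidate in \eqref{eq:value}
gives $V_d(t)\le V_d(0)+t\Err(\Gamma^*)$ for both signs of $t$. So for small $t>0$,
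\[
\frac{V_d(t)-V_d(0)}t\le\Err(\Gamma^*)\le\frac{V_d(0)-V_d(-t)}t .
\]
Let $d\to\infty$, and then $t\downarrow0$ through the rationals. Differentiating
\eqref{eq:V} at its minimiser $\psi$ for $t=0$, we find that almost surely
\[
\Err(\Gamma^*)\to V'(0)=\Lte(\psi)+s'(0)\Ltr(\psi).
\]
At $t=0$, equation \eqref{eq:s} says that $\lambda/s$ solves \eqref{eq:ridge}. Hence
$\tl=\lambda/s$ and $\psi=\psi_*$. Since $J=\av{(r+\beta)/(r+\sigma)^2}>0$,
differentiating \eqref{eq:s} at $t=0$ gives
\[
(\tau s+\tl J)\,s'(0)=(1+\beta)J .
\]
By \eqref{eq:ridge}, $\tau s=\tau-1+\tl\M$, so $\tau s+\tl J=Q>0$. This proves
\eqref{eq:main}.

\medskip\noindent\textbf{Remark.}
Suppose that the parameters in (A1) are only bounded, with the three ratios also
bounded away from zero. Lemma~\ref{lem:value} still gives $V_d(t)-\E V_d(t)\to0$ for
all small rational $t$, on a single event of probability one. On that event the
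argument applies along every subsequence where the parameters converge. The limit is
continuous in the parameters. So the difference between $\Err(\Gamma^*)$ and the
formula at the finite-$d$ parameters tends to zero almost surely.

\subsection{The closed form}
It remains to solve for $\psi_*$. Let $\vp=(1,\phi_2r)^\top$ and
$\Omega=\bigl[\begin{smallmatrix}\phi_1&1\\1&0\end{smallmatrix}\bigr]$. Expanding
\eqref{eq:losses} with $\av r=1$ gives
\begin{align}
\Ltr(\psi)+\tl\av{\psi^2}&=1+\rho-2\av{(r+\phi_2)\psi}+\av{(r+\sigma)\psi^2}
+\av{\vp\psi}^\top\Omega\av{\vp\psi},\label{eq:trainexp}\\
\Lte(\psi)&=1+\rho-2(1+\phi_2)\av\psi+(\phi_1+2\phi_2)\av\psi^2+(1+\beta)\av{\psi^2}.
\label{eq:testexp}
\end{align}
Polynomial division shows that the quantities of Appendix~\ref{app:formula} are
\begin{gather*}
\vm_1=\av{\frac{\vp}{r+\sigma}},\qquad \vm_2=\av{\frac{(r+\phi_2)\vp}{r+\sigma}},\qquad
\vm_3=\av{\frac{(r+\phi_2)\vp}{(r+\sigma)^2}},\\
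M=\av{\frac{\vp\vp^\top}{(r+\sigma)^2}},\qquad
S^{-1}=\Omega^{-1}+\av{\frac{\vp\vp^\top}{r+\sigma}}.
\end{gather*}
The last matrix is invertible: its diagonal entries are $\M>0$ and
$-\phi_1+\phi_2^2\av{r^2/(r+\sigma)}\le-\nu\le0$, and its off-diagonal entries are at
least $1$. The minimiser of \eqref{eq:trainexp} solves
$(r+\sigma)\psi_*+\vp^\top\Omega\av{\vp\psi_*}=r+\phi_2$. Multiplying by
$\vp/(r+\sigma)$ and averaging gives $\Omega\av{\vp\psi_*}=S\vm_2$. Therefore
\[
\psi_*=\frac{r+\phi_2-\vp^\top S\vm_2}{r+\sigma},\qquad
\av{\psi_*}=1-\ts\M-\vm_1^\top S\vm_2,\qquad \av{\psi_*^2}=N_0+N_1 .
\]
The minimum of \eqref{eq:trainexp} is $1+\rho-\av{(r+\phi_2)\psi_*}$, and
\[
\av{(r+\phi_2)\psi_*}=1-\sigma+\sigma^2\M+2\phi_2(1-\sigma\M)+\phi_2^2\M
-\vm_2^\top S\vm_2 .
\]
So $\Ltr(\psi_*)=Q\,(q_0+q_{\mathrm{query}})$. Substituting this and
\eqref{eq:testexp} into \eqref{eq:main} gives $e_0+e_{\mathrm{query}}$.

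When $\vk=\bm0$ we have $\psi_*=r/(r+\sigma)$, and the same substitution gives $e_0$
alone. Finally, $e_0$ depends on $(\alpha,k_2)$ only through $\beta$, which takes the
same value at $\bigl(\frac{1+\rho}{k_2+\rho}\alpha,\,1\bigr)$. This proves the last
assertion of Proposition~\ref{prop:main}. \qed

\end{document}
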